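\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Differential forms and inner radii]{A dimension-free Hersch-Protter inequality\\ for differential forms in convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that on an open convex subset of $\R^N$ every closed $k$-form $\omega\in L^p$, $1<p\le\infty$, has a primitive of norm at most $C\,\frac{p}{p-1}\,R_k\,\|\omega\|_{L^p}$. Here $R_k$ is the radius of the largest $k$-dimensional ball in the set and $C$ is an absolute constant. Up to the value of the constant, $k=N$ is the Hersch-Protter inequality and $k=1$ is the Payne-Weinberger inequality. The proof rests on a dimension-free linear isoperimetric inequality for varifolds. We conclude with an open problem on the sharp constant.
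\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $\Omega\subset\R^N$ be an open convex set. Two classical estimates bound a principal frequency of $\Omega$ from below by means of a single length. The first is due to Hersch \cite{He} and Protter \cite{Pr} for $p=2$, and was extended to $1<p<\infty$ by Brasco \cite{Br}. It reads
\begin{equation}\label{HP}
\lambda_p(\Omega)\ge \Big(\frac{\pi_p}{2}\Big)^p\,\frac{1}{R_\Omega^p},
\end{equation}
where $\lambda_p$ is the first Dirichlet eigenvalue of the $p$-Laplacian, $R_\Omega$ is the inradius and $\pi_p=\lambda_p((0,1))^{1/p}$. The second is the Payne-Weinberger inequality \cite{PW} (see \cite{FNT,Va} for $p\ne2$): the first nontrivial Neumann eigenvalue is at least $(\pi_p/\mathrm{diam}\,\Omega)^p$. Neither constant depends on $N$.

These two estimates are the ends of a single scale. For $1\le k\le N$, let $\PP_{k,p}(\Omega)$ be the smallest constant such that for every closed $\omega\in L^p(\Omega;\Lambda^k)$ there is $\eta\in L^p(\Omega;\Lambda^{k-1})$ with
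\[
d\eta=\omega\qquad\mbox{and}\qquad \|\eta\|_{L^p(\Omega)}\le \PP_{k,p}(\Omega)\,\|\omega\|_{L^p(\Omega)}.
\]
Derivatives are distributional and $\Lambda^k$ carries its Euclidean norm. We also consider the {\it $k$-th inner radius}
\[
R_k(\Omega)=\sup\big\{r\ge 0\,:\,\Omega \mbox{ contains a flat $k$-dimensional ball of radius } r\big\}.
\]
Thus $\mathrm{diam}\,\Omega/2=R_1\ge\dots\ge R_N=R_\Omega$. If $q$ is the conjugate exponent of $p$, then $\pi_q=\pi_p$ and, by duality, $\PP_{N,p}=\lambda_q^{-1/q}$. The two estimates above therefore say that
\begin{equation}\label{ends}
\PP_{k,p}(\Omega)\le \frac{2}{\pi_p}\,R_k(\Omega),\qquad\mbox{for } k=1 \mbox{ and } k=N.
\end{equation}

Less is known in the intermediate degrees. If $\Omega$ is smooth and bounded, then $\PP_{k,2}^{-2}$ is the first eigenvalue $\lambda^{[k]}(\Omega)$ of the Hodge Laplacian on $k$-forms, with absolute boundary conditions (see \cite{GS}). For $N=3$ and $k=2$, this is the first Maxwell eigenvalue. Guerini and Savo \cite{GS} showed that $\lambda^{[k]}$ is nondecreasing in $k$, which gives a bound in terms of the diameter, see also \cite{Pa}.

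The result closest to ours is due to Savo \cite{Sa}. He proved that $\lambda^{[k]}$ is comparable to the inverse square of the $k$-th axis of the John ellipsoid of $\Omega$, and hence to $R_k^{-2}$. The constants depend on $N$ and $k$, and the lower bound degenerates as $N$ grows. For $p\neq2$, explicit estimates come from averaged homotopy operators \cite{IL,CLV}. They involve the dimension, the diameter and the eccentricity of $\Omega$.

\subsection{The results of this paper}
We show that $R_k$ controls $\PP_{k,p}$ in every degree, with no dependence on the dimension, the degree or the shape of the set. For $p=\infty$ we set $p/(p-1)=1$, and we recall that $\pi_1=\pi_\infty=2$.

\begin{theorem}\label{teo:main}
There is an absolute constant $C$ such that for every $1\le k\le N$, every $1<p\le\infty$ and every open convex set $\Omega\subset\R^N$, we have
\begin{equation}\label{main}
\PP_{k,p}(\Omega)\le C\,\frac{p}{p-1}\,R_k(\Omega).
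\end{equation}
One can take $C=900$ if $1<p\le 2$ or $p=\infty$, and $C=162000$ if $2<p<\infty$. On the other hand, for all $N,k,p$ as above, the boxes
\[
\Omega_L=(-L,L)^{k-1}\times(-1,1)\times(-1/L,1/L)^{N-k}
\]
satisfy
\[
\liminf_{L\to+\infty}\frac{\PP_{k,p}(\Omega_L)}{R_k(\Omega_L)}\ge\frac{2}{\pi_p}\ge\frac12.
\]
\end{theorem}

Thus, for $p\ge2$, the estimate is optimal up to an absolute factor for each choice of $N$, $k$ and $p$. The numerical constants are not sharp, and for $k\in\{1,N\}$ the bound \eqref{ends} is better. In the quadratic case we obtain
\[
\lambda^{[k]}(\Omega)\ge \frac{1}{\big(1800\,R_k(\Omega)\big)^2},
\]
see Proposition \ref{prop:eigen}. The geometric core of the proof is the following inequality.

\begin{theorem}\label{teo:iso}
Let $K\subset\R^N$ be a compact convex set and $\mu$ a finite positive Borel measure on $K$. Let $k\in\{1,\dots,N\}$ and let $\Pi$ be a Borel field of symmetric matrices, with $0\le\Pi\le I$ and $\tr\Pi=k$. Suppose that
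\begin{equation}\label{variation}
\left|\int_K \tr(\Pi\,DV)\,d\mu\right|\le h\,\max_K|V|,\qquad\mbox{for every } V\in C^1(\R^N;\R^N).
\end{equation}
Then
\[
\mu(K)\le 897\,R_k(K)\,h.
\]
\end{theorem}

\begin{remark}[Submanifolds]
Let $\Sigma\subset\R^N$ be a smooth compact $k$-dimensional submanifold, with mean curvature vector $\mathbf H$. Taking for $\Pi$ the projection on its tangent space, we get
\[
\mathcal H^k(\Sigma)\le 897\,R_k(\mathrm{convex\ hull}(\Sigma))\left(\mathcal H^{k-1}(\partial\Sigma)+\int_\Sigma|\mathbf H|\,d\mathcal H^k\right).
\]
We refer to \cite{Wh} for linear isoperimetric inequalities in general. The classical choice of a linear field $V$ gives such a bound with the radius of a cylinder containing $\Sigma$ and having a $(k-1)$-dimensional axis. By a theorem of Pukhov and Perel'man \cite{Pe}, this radius can be taken at most $(k+1)\,R_k$. However, for a regular simplex in $\R^k$ it is of order $\sqrt k\,R_k$, so this comparison cannot give an absolute constant.
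\end{remark}

\begin{remark}[Method and sources]
Given a cycle, we fill it with a $k$-form $S$ of almost least mass, and apply Theorem \ref{teo:iso} with the measures $|S|\,dx$ and $|S|^2\,dx$. For $k=1$, filling with least mass is the $L^1$ transport problem behind Klartag's needle decomposition \cite{Kl}. A link between filling inequalities and the spectrum on $1$-forms of closed manifolds is in \cite{BC}. To interpolate between the two resulting estimates, we follow an argument of Bourgain \cite{Bo}. In it, we replace the Calder\'on-Zygmund decomposition by an obstacle problem, an idea used for Riesz transforms in \cite{OSS}.
\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:2} fixes the notation and collects some facts from Hodge theory. Theorem \ref{teo:iso} is proved in Section \ref{sec:3}, which can be read independently. In Section \ref{sec:4} we construct the fillings and the decomposition needed for interpolation. Section \ref{sec:5} contains the proof of Theorem \ref{teo:main}. Two further estimates and an open problem are in Section \ref{sec:6}.

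\section{Preliminaries}\label{sec:2}

\subsection{Notation}
We identify vectors with $1$-forms. The interior product $i_v$ is the adjoint of $v\wedge\cdot\,$. For $\alpha,\beta\in\Lambda^k$ and $v,w\in\R^N$, we have
\begin{equation}\label{algebra}
\langle v\wedge\alpha,w\wedge\beta\rangle+\langle i_w\alpha,i_v\beta\rangle=\langle v,w\rangle\,\langle\alpha,\beta\rangle,\qquad \sum_{j=1}^N|i_{e_j}\alpha|^2=k\,|\alpha|^2.
\end{equation}
We write $d=\sum_j e_j\wedge\partial_j$ and $\delta=-\sum_j i_{e_j}\partial_j$. The norm of $L^p(\Omega)$ is denoted by $\|\cdot\|_p$, and $(u,v)=\int_\Omega\langle u,v\rangle\,dx$.

\subsection{Hodge theory on convex sets}
Let $\Omega$ be a smooth bounded open convex set, with outer normal $\nu$. We set
\[
X^k=\{u\in W^{1,2}(\Omega;\Lambda^k)\,:\,i_\nu u=0\mbox{ on }\partial\Omega\},\qquad \E(u,v)=(du,dv)+(\delta u,\delta v),
\]
and $\E(u)=\E(u,u)$. We will use the following standard facts, see \cite[Chapter 2]{Sc} and \cite{Mi}.
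\begin{itemize}
\item[(H1)] If $u\in X^k$ and $\alpha\in L^2(\Omega;\Lambda^{k-1})$ has $d\alpha\in L^2$, then $(d\alpha,u)=(\alpha,\delta u)$.
\item[(H2)] {\it Gaffney's inequality} $\|\nabla u\|_2^2\le\E(u)$ holds on $X^k$. For $k\ge1$, the quantity $\E^{1/2}$ is a norm on $X^k$, equivalent to that of $W^{1,2}$.
\item[(H3)] For every $\alpha\in W^{1,2}(\Omega;\Lambda^k)$, there is $\varphi\in X^k$ with $\delta\varphi=0$ and $d\varphi=d\alpha$.
\item[(H4)] Let $u\in X^k$ and $f\in L^2$ satisfy $\E(u,\varphi)=(f,\varphi)$ for all $\varphi\in X^k$. Then $u\in W^{2,2}$, $du\in X^{k+1}$ and $d\delta u+\delta du=f$.
\end{itemize}
For $1\le k\le N$, the first Hodge eigenvalue is
\[
\lambda^{[k]}(\Omega)=\min_{u\in X^k\setminus\{0\}}\frac{\E(u)}{\|u\|_2^2}>0.
\]
The constant $1$ in Gaffney's inequality is due to convexity. It has the following consequence, of Kato type.

\begin{lemma}\label{lm:kato}
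Let $1\le p\le2$, $\kappa=2/p-1$ and $\varepsilon>0$. For $u\in X^k$, set $g=(\varepsilon^2+|u|^2)^{(p-2)/4}$. Then $g\,u$ and $g^2u$ belong to $X^k$, and
\[
\E(u,g^2u)\ge(1-\kappa^2)\,\E(g\,u),\qquad \|g\,\delta u\|_2\le(1+\kappa)\,\E(g\,u)^{1/2}.
\]
\end{lemma}

\begin{proof}
Both $g\,u$ and $g^2u$ are smooth Lipschitz functions of $u$, parallel to $u$, so they belong to $X^k$. The function $\gamma(t)=(\varepsilon^2+t^2)^{(p-2)/4}$ satisfies $0\le -t\,\gamma'\le(1-p/2)\,\gamma$, whence $t\,|\gamma'|\le\kappa\,(t\,\gamma)'$. Thus $|u|\,|\nabla g|\le\kappa\,\big|\nabla|g\,u|\big|$, and (H2) gives
\[
\int_\Omega|u|^2\,|\nabla g|^2\,dx\le\kappa^2\,\E(g\,u).
\]
By the Leibniz rule and \eqref{algebra}, we have
\[
\E(u,g^2u)=\E(g\,u)-\int_\Omega|u|^2\,|\nabla g|^2\,dx,\qquad g\,\delta u=\delta(g\,u)+i_{\nabla g}u.
\]
Both claims follow.
\end{proof}

\section{A linear isoperimetric inequality}\label{sec:3}

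In this section $K,\mu,\Pi$ are as in Theorem \ref{teo:iso}. We can assume that $\mu(K)=1$ and that $h$ is the smallest constant in \eqref{variation}. The choice $V(x)=x$ shows that $h>0$. We set
\[
A=\int_K\Pi\,d\mu,\qquad\mbox{so that}\qquad 0\le A\le I,\quad \tr A=k.
\]
If $A$ is close to a projection, the first lemma below already provides a large $k$-dimensional ball in $K$. The second one turns the defect $A-A^2$ into long segments in $K$, and these will supply the missing directions.

\subsection{Two geometric lemmas}

\begin{lemma}\label{lm:ellipsoid}
There is $x_0\in K$ such that $x_0+A\,\xi/h\in K$ for every $|\xi|\le1$.
\end{lemma}

\begin{proof}
By \eqref{variation} and the Riesz representation theorem, there are a probability measure $\rho$ on $K$ and a Borel unit vector field $n$ such that
\[
\int_K\tr(\Pi\,DV)\,d\mu=h\int_K\langle V,n\rangle\,d\rho.
\]
Constant fields give $\int n\,d\rho=0$. The fields $V(x)=x_i\,\xi$ give $A\,\xi=h\int x\,\langle\xi,n\rangle\,d\rho$. With $x_0=\int x\,d\rho$, we obtain
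\[
x_0+\frac{A\,\xi}{h}=\int_K x\,\big(1+\langle\xi,n\rangle\big)\,d\rho.
\]
For $|\xi|\le1$, this is the barycenter of a probability measure on $K$.
\end{proof}

\begin{lemma}\label{lm:segment}
Let $Q$ be a symmetric matrix with $-I\le Q\le I$. Then there is $v\in K-K$ such that
\[
\langle Q\,v,v\rangle\ge0\qquad\mbox{and}\qquad |v|\ge\frac{\tr\big(Q\,(A-A^2)\big)}{2\,h}.
\]
\end{lemma}

\begin{proof}
The set $D=K-K$ is compact, convex and symmetric. We define
\[
\ell=\max\{|v|\,:\,v\in D,\ \langle Q\,v,v\rangle\ge0\},\qquad F(z)=\max_{w\in D}\frac12\,\langle Q\,(z-w),z-w\rangle,\quad z\in\R^N.
\]
The function $F(z)-\langle Q\,z,z\rangle/2$ is convex, being a supremum of affine functions. Where $F$ is differentiable, we have $\nabla F(z)=Q\,(z-w)$ for any maximizer $w$.

If $z\in D$, then $w=z$ is admissible and so $F(z)\ge0$. Since $(z-w)/2\in D$, every maximizer satisfies $|z-w|\le2\,\ell$. Fix $\varepsilon>0$. By compactness, the maximizers satisfy $|z-w|\le2\,\ell+\varepsilon$ for all $z$ in a neighborhood of $D$. By mollifying $F$, we thus obtain $G\in C^\infty(\R^N)$ with
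\[
\nabla^2G\ge Q\ \mbox{ in }\R^N,\qquad |\nabla G|\le2\,\ell+\varepsilon\ \mbox{ on }D.
\]
We now double the variables. Writing $\Pi_x=\Pi(x)$, we set
\[
T(x,y)=\Pi_x\,(I-\Pi_y)+\Pi_y\,(I-\Pi_x)=(\Pi_x-\Pi_y)^2+(\Pi_x-\Pi_x^2)+(\Pi_y-\Pi_y^2).
\]
This matrix is symmetric and nonnegative, and its integral with respect to $\mu\otimes\mu$ is $2\,(A-A^2)$. Hence
\begin{equation}\label{double}
2\,\tr\big(Q\,(A-A^2)\big)\le\iint\tr\big(T(x,y)\,\nabla^2G(x-y)\big)\,d\mu(x)\,d\mu(y).
\end{equation}
For fixed $y\in K$, we use \eqref{variation} with $V(x)=(I-\Pi_y)\,\nabla G(x-y)$. This gives
\[
\int_K\tr\big(\Pi_x\,(I-\Pi_y)\,\nabla^2G(x-y)\big)\,d\mu(x)\le h\,(2\,\ell+\varepsilon).
\]
The other summand of $T$ is treated in the same way, by fixing $x$ and using $V(y)=-(I-\Pi_x)\,\nabla G(x-y)$. So the right-hand side of \eqref{double} is at most $2\,h\,(2\,\ell+\varepsilon)$. We conclude by letting $\varepsilon$ go to $0$.
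\end{proof}

\subsection{Proof of Theorem \ref{teo:iso}}
Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$. Let $j\ge0$ be the number of those which are at least $1/4$, and let $E_0$ be the span of the corresponding eigenvectors. We denote by $B_0$ the closed unit ball of $E_0$. By Lemma \ref{lm:ellipsoid},
\begin{equation}\label{top}
K\ \mbox{ contains a translate of }\ \frac{1}{4\,h}\,B_0.
\end{equation}
If $j\ge k$ we are done. We thus suppose that $m=k-j\ge1$.

\vskip.2cm\noindent
{\bf Step 1: choice of $2\,m$ segments.} Since $\tr A=k$, we have
\[
t:=\sum_{i>j}a_i=m+\sum_{i\le j}(1-a_i).
\]
In particular, $t\ge m$ and
\[
\tr(A-A^2)\le\sum_{i\le j}(1-a_i)+\sum_{i>j}a_i\le2\,t.
\]
Let $E\supset E_0$ be a subspace with $\dim E\le j+2\,m$, and let $P$ be the orthogonal projection on $E^\perp$. On $E_0^\perp$ we have $A\le I/4$, and hence $A-A^2\ge3A/4$. Therefore
\[
\tr\big(P\,(A-A^2)\big)\ge\frac34\,\tr(P\,A)\ge\frac34\left(t-\frac{2\,m}{4}\right)\ge\frac{3\,t}{8}.
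\]
For $Q=P-I/8$, we get $\tr(Q\,(A-A^2))\ge t/8\ge m/8$. By Lemma \ref{lm:segment}, the set $K$ contains a segment of length $m/(16\,h)$, whose unit direction $u$ satisfies $|P\,u|^2\ge1/8$.

We apply this $2\,m$ times, starting from $E=E_0$ and adding each new direction to $E$. We obtain unit vectors $u_1,\dots,u_{2m}$ such that
\begin{equation}\label{transversal}
\mathrm{dist}\big(u_i,\,E_0+\mathrm{span}\{u_1,\dots,u_{i-1}\}\big)^2\ge\frac18,
\end{equation}
and $K$ contains a translate of each segment $\frac{m}{32\,h}\,[-u_i,u_i]$.

\vskip.2cm\noindent
{\bf Step 2: construction of the ball.} By convexity, $K$ contains the Minkowski average of these $2\,m$ segments, which is a translate of $\frac{1}{64\,h}\sum_i[-u_i,u_i]$. We combine this set and the ball \eqref{top}, with weights $16/17$ and $1/17$. Then $K$ contains a translate of
\[
\frac{1}{68\,h}\left(B_0+\sum_{i=1}^{2m}[-u_i,u_i]\right)\supset\frac{1}{68\,h}\,U(B).
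\]
Here $B$ is the closed unit ball of $\R^{j+2m}=\R^{k+m}$, and the columns of the matrix $U$ are an orthonormal basis of $E_0$ followed by $u_1,\dots,u_{2m}$.

Let $b_1\ge\dots\ge b_{k+m}$ be the eigenvalues of $U^{\mathsf T}U$, i.e.\ the squared semi-axes of $U(B)$. Their sum is $k+m$, because the columns are unit vectors. Their product is at least $64^{-m}$, by \eqref{transversal}. Thus
\[
\sum_{i=1}^{k+m}(b_i-1-\log b_i)\le m\,\log64,
\]
and every summand is nonnegative. If $b_k\le1/(64\,e)$, each of the last $m+1$ summands would be at least $\log64$, which is impossible. Hence $U(B)$ contains a $k$-dimensional ball of radius $1/(8\sqrt e)$, and
\[
R_k(K)\ge\frac{1}{544\,\sqrt e\,h}\ge\frac{1}{897\,h}.
\]
This proves the theorem.\qed

\section{Fillings and decompositions of cycles}\label{sec:4}

In this section $\Omega$ is a smooth bounded open convex set and $1\le k\le N$. We call {\it cycles} the elements of the linear space
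\[
\ZZ=\{\delta S\,:\,S\in X^k\}\subset L^2(\Omega;\Lambda^{k-1}).
\]

\subsection{Almost minimal fillings}
A minimizer of $\|S\|_1$ under the constraint $\delta S=Z$ formally satisfies $d(S/|S|)=0$. We work with the less degenerate equation $d(|S|^{-\theta}S)=0$, with $\theta<1$. It can be solved directly in $X^k$, by an argument of Cordes type.

For $S\in X^k$ we write $s=|S|$. We set $\sigma=S/s$ where $S\ne0$, and $\sigma=0$ elsewhere.

\begin{lemma}\label{lm:gauge}
Let $Z\in\ZZ$ and $0<\theta<1$. Then there is $S\in X^k$ such that
\begin{equation}\label{gauge}
\delta S=Z\qquad\mbox{and}\qquad dS=\theta\,\nabla s\wedge\sigma,\qquad\mbox{a.e. in }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Fix $S_0\in X^k$ with $\delta S_0=Z$. By (H2), the space $X_0=\{\varphi\in X^k:\delta\varphi=0\}$ is a separable Hilbert space with norm $\|d\varphi\|_2$. For $\varepsilon>0$, we define
\[
\mathcal B_\varepsilon(S)=\sum_{j=1}^N\frac{\langle S,\partial_jS\rangle\,e_j\wedge S}{\varepsilon^2+|S|^2},\qquad\mbox{so that}\qquad|\mathcal B_\varepsilon(S)|\le|\nabla S|.
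\]
We first look for $S\in S_0+X_0$ such that
\begin{equation}\label{galerkin}
\big(dS-\theta\,\mathcal B_\varepsilon(S),d\varphi\big)=0,\qquad\mbox{for every }\varphi\in X_0.
\end{equation}
If $S=S_0+\varphi$, then Gaffney's inequality shows that the left-hand side is at least
\[
(1-\theta)\,\|d\varphi\|_2^2-\big(\|dS_0\|_2+\|\nabla S_0\|_2\big)\,\|d\varphi\|_2.
\]
By Brouwer's theorem, the Galerkin approximations of \eqref{galerkin} then have solutions, which are bounded in $X^k$. The expression $\mathcal B_\varepsilon(S)$ is linear in $\nabla S$, with coefficients which are bounded continuous functions of $S$. By Rellich's theorem, $\mathcal B_\varepsilon$ is thus sequentially weakly continuous from $X^k$ to $L^2$. Passing to the limit, we find a solution $S_\varepsilon$ of \eqref{galerkin}.

Set $a=(\varepsilon^2+|S_\varepsilon|^2)^{-\theta/2}$. Then $a\,S_\varepsilon\in W^{1,2}$ and
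\[
d(a\,S_\varepsilon)=a\,\big(dS_\varepsilon-\theta\,\mathcal B_\varepsilon(S_\varepsilon)\big).
\]
By (H3), this form equals $d\varphi$ for some $\varphi\in X_0$. With this choice, \eqref{galerkin} becomes
\[
\int_\Omega a\,|dS_\varepsilon-\theta\,\mathcal B_\varepsilon(S_\varepsilon)|^2\,dx=0.
\]
Hence $dS_\varepsilon=\theta\,\mathcal B_\varepsilon(S_\varepsilon)$ almost everywhere.

By (H2) again, $\E(S_\varepsilon)\le\theta^2\,\E(S_\varepsilon)+\|Z\|_2^2$. So, along a sequence $\varepsilon\to0$, the forms $S_\varepsilon$ converge weakly in $X^k$ and almost everywhere to some $S$ with $\delta S=Z$. On $\{S\ne0\}$ the coefficients of $\mathcal B_\varepsilon(S_\varepsilon)$ converge boundedly almost everywhere, which gives the second equation in \eqref{gauge} there. On $\{S=0\}$, both of its sides vanish almost everywhere.
\end{proof}

\begin{proposition}\label{prop:filling}
For every $Z\in\ZZ$ there is $S\in X^k$ with $\delta S=Z$, such that
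\[
\|S\|_1\le900\,R_k(\Omega)\,\|Z\|_1\qquad\mbox{and}\qquad\|S\|_2\le1800\,R_k(\Omega)\,\|Z\|_2.
\]
\end{proposition}

\begin{proof}
We can suppose that $Z\ne0$. We take $S$ as in Lemma \ref{lm:gauge} and define
\[
\langle\Pi\,v,w\rangle=\langle i_v\sigma,i_w\sigma\rangle,\qquad Y=i_{\nabla s}\sigma.
\]
By \eqref{algebra}, on $\{S\neq0\}$ we have $0\le\Pi\le I$, $\tr\Pi=k$ and
\[
|\Pi\,\nabla s|\le|Y|\le|\nabla s|,\qquad|\nabla s\wedge\sigma|^2=|\nabla s|^2-|Y|^2.
\]
Since $|\nabla s|\le|\nabla S|$, Gaffney's inequality and \eqref{gauge} give
\[
(1-\theta^2)\,\|\nabla s\|_2^2+\theta^2\,\|Y\|_2^2\le\|Z\|_2^2.
\]
In particular,
\begin{equation}\label{Y}
\|Y\|_2\le\|Z\|_2\qquad\mbox{and}\qquad(1-\theta)\,\|\nabla s\|_2\le\sqrt{1-\theta}\,\|Z\|_2.
\end{equation}

The matrix $s^2\,\Pi$ is quadratic in $S$. The matrix $s\,\Pi$ is a Lipschitz function of $S$, smooth away from the origin. Thus both belong to $W^{1,1}(\Omega)$, and their derivatives vanish almost everywhere on $\{S=0\}$. For a constant vector $v$, by using \eqref{algebra} and \eqref{gauge} we compute
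\[
\begin{split}
\langle\dv(s^2\,\Pi),v\rangle&=\sum_{j=1}^N\partial_j\langle i_vS,i_{e_j}S\rangle=-\langle i_vS,Z\rangle+s\,\langle\nabla s,v\rangle-\langle dS,v\wedge S\rangle\\
&=s\,\Big(-\langle i_v\sigma,Z\rangle+(1-\theta)\,\langle\nabla s,v\rangle+\theta\,\langle\Pi\,\nabla s,v\rangle\Big).
\end{split}
\]
Since $\dv(s^2\,\Pi)=s\,\dv(s\,\Pi)+s\,\Pi\,\nabla s$, we also get
\[
\langle\dv(s\,\Pi),v\rangle=-\langle i_v\sigma,Z\rangle+(1-\theta)\,\langle(I-\Pi)\,\nabla s,v\rangle.
\]
Together with \eqref{Y}, these identities yield
\[
\begin{split}
\|\dv(s\,\Pi)\|_1&\le\|Z\|_1+\sqrt{(1-\theta)\,|\Omega|}\,\|Z\|_2,\\
\|\dv(s^2\,\Pi)\|_1&\le\big(2+\sqrt{1-\theta}\big)\,\|S\|_2\,\|Z\|_2.
\end{split}
\]
As $i_\nu S=0$, the traces of $s\,\Pi$ and $s^2\,\Pi$ annihilate $\nu$. For $r=1,2$ and $V\in C^1(\R^N;\R^N)$, we thus have
\[
\int_\Omega\tr(\Pi\,DV)\,s^r\,dx=-\int_\Omega\langle\dv(s^r\,\Pi),V\rangle\,dx.
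\]
We apply Theorem \ref{teo:iso} with $K=\overline\Omega$ and $\mu=s^r\,dx$. Note that $\{S=0\}$ is $\mu$-negligible, and that $R_k(\overline\Omega)=R_k(\Omega)$ by convexity. We obtain
\[
\int_\Omega s^r\,dx\le897\,R_k(\Omega)\,\|\dv(s^r\,\Pi)\|_1,\qquad r=1,2.
\]
It remains to choose $\theta$ close enough to $1$.
\end{proof}

\subsection{A decomposition lemma}
Truncation does not preserve cycles. The next result is a substitute for it, with absolute constants.

\begin{lemma}\label{lm:CZ}
Let $Z\in\ZZ$ and $t>0$, and set $J(t)=\int_\Omega\min\{|Z|^2,t\,|Z|\}\,dx$. Then there is $G\in\ZZ$ such that
\[
\|G\|_2^2\le5\,J(t)\qquad\mbox{and}\qquad t\,\|Z-G\|_1\le9\,J(t).
\]
\end{lemma}

\begin{proof}
On $X^{k-1}$ we consider the continuous convex functional
\[
u\mapsto\frac12\,\E(u)+t\,\|u\|_1-(Z,u).
\]
If $Z=\delta S_0$, then $(Z,u)=(S_0,du)$. Since $\|\nabla u\|_2+\|u\|_1$ is an equivalent norm on $W^{1,2}$, Gaffney's inequality shows that the functional is coercive.

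Let $u$ be a minimizer and $E=\{u\ne0\}$. By the sum rule for subdifferentials, there is a form $\zeta$ with $|\zeta|\le t$ and $\zeta=t\,u/|u|$ on $E$, such that
\begin{equation}\label{EL}
\E(u,\varphi)=(Z-\zeta,\varphi),\qquad\mbox{for every }\varphi\in X^{k-1}.
\end{equation}
By (H4), we have $u\in W^{2,2}$ and
\[
G:=Z-\delta du=\zeta+d\delta u
\]
is a cycle. Cycles are orthogonal to closed forms by (H1), so $\|G\|_2\le\|\zeta\|_2$. Moreover, the second derivatives of $u$ vanish almost everywhere on $\Omega\setminus E$. On this set we thus have $G=Z=\zeta$, and in particular $|Z|\le t$.

We insert $\varphi=u/\sqrt{\varepsilon^2+|u|^2}$ in \eqref{EL}. The left-hand side is nonnegative, by Lemma \ref{lm:kato} with $p=1$. As $\varepsilon\to0$, we find $t\,|E|\le\int_E|Z|\,dx$. Hence
\[
\int_E|Z|\,dx\le\frac t2\,|E|+\int_{\{|Z|>t/2\}}|Z|\,dx\le\frac12\int_E|Z|\,dx+\frac{2\,J(t)}{t},
\]
which gives $t^2\,|E|\le t\int_E|Z|\,dx\le4\,J(t)$. We conclude that
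\[
\|G\|_2^2\le t^2\,|E|+\int_{\Omega\setminus E}|Z|^2\,dx\le5\,J(t),
\]
and
\[
t\,\|Z-G\|_1\le t\int_E|Z|\,dx+t\,|E|^{1/2}\,\|G\|_2\le(4+2\sqrt5)\,J(t)\le 9\,J(t).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{teo:main}}\label{sec:5}

We first estimate the principal frequency.

\begin{proposition}\label{prop:eigen}
Let $\Omega\subset\R^N$ be a smooth bounded open convex set and $1\le k\le N$. Then
\[
\lambda^{[k]}(\Omega)\ge\big(1800\,R_k(\Omega)\big)^{-2}.
\]
\end{proposition}

\begin{proof}
Let $\lambda=\lambda^{[k]}(\Omega)$ and let $u$ be a minimizer of the Rayleigh quotient. We set $\omega=u$ if $du=0$, and $\omega=du$ otherwise. By (H4), we have $\omega\in X^l\setminus\{0\}$ with $l\in\{k,k+1\}$, and $d\delta\omega=\lambda\,\omega$.

We apply Proposition \ref{prop:filling} in degree $l$ to $Z=\delta\omega$. By (H1), both $\lambda\,(\omega,\omega)$ and $\lambda\,(\omega,S)$ are equal to $\|Z\|_2^2$. Therefore
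\[
\|\omega\|_2\le\|S\|_2\le1800\,R_l(\Omega)\,\|Z\|_2=1800\,R_l(\Omega)\,\sqrt\lambda\,\|\omega\|_2.
\]
Since $R_l\le R_k$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Let $q$ be the conjugate exponent of $p$. We can assume that $R=R_k(\Omega)$ is finite.

\vskip.2cm\noindent
{\bf Part 1: reduction to smooth data.} We exhaust $\Omega$ by an increasing sequence of smooth bounded open convex sets $\Omega_n\Subset\Omega$, so that $R_k(\Omega_n)\le R$. Let $\omega\in L^p$ be closed. By mollification we get forms $\omega_n$, smooth and closed on a convex neighborhood of $\overline{\Omega_n}$, such that $\|\omega_n\|_{L^p(\Omega_n)}\le\|\omega\|_p$ and $\omega_n\to\omega$ in $L^1_{\rm loc}(\Omega)$.

Suppose that each $\omega_n$ has a primitive on $\Omega_n$ with the required bound. Since $p>1$, a subsequence of these primitives, extended by zero, converges weakly in $L^p(\Omega)$ (weakly-$*$ if $p=\infty$). The limit is a primitive of $\omega$ with the same bound.

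We can thus assume that $\Omega$ is smooth and bounded and, by the Poincar\'e lemma, that $\omega=d\eta_0$ with $\eta_0$ smooth on $\overline\Omega$. We normalize $\|\omega\|_p=1$.

\vskip.2cm\noindent
{\bf Part 2: the case $1<p\le2$.} Let $u\in X^k$ solve $\E(u,\varphi)=(\omega,\varphi)$ for all $\varphi\in X^k$. By (H4), the form $\delta du=\omega-d\delta u$ is closed. By (H1), it is also orthogonal to closed forms, so it vanishes. Hence $\delta u$ is a primitive of $\omega$.

We take $g$ as in Lemma \ref{lm:kato}, and observe that $1-\kappa^2=4/(p\,q)$ and $g^2\,|u|\le|u|^{p-1}$. The choice $\varphi=g^2u$ gives
\[
\lambda\,\|g\,u\|_2^2\le\E(g\,u)\le\frac{p\,q}{4}\,\|u\|_p^{p-1},\qquad\mbox{where }\lambda=\lambda^{[k]}(\Omega).
\]
As $\varepsilon\to0$, we get $\|u\|_p\le p\,q/(4\,\lambda)$. Next, H\"older's inequality gives
\[
\|\delta u\|_p\le\|g\,\delta u\|_2\,\big\|\sqrt{\varepsilon^2+|u|^2}\big\|_p^{1-p/2}.
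\]
We use the second estimate of Lemma \ref{lm:kato}, let $\varepsilon\to0$ and apply Proposition \ref{prop:eigen}. This yields
\[
\|\delta u\|_p\le\frac2p\left(\frac{p\,q}{4}\,\|u\|_p\right)^{1/2}\le\frac{q}{2\,\sqrt\lambda}\le900\,q\,R.
\]

\vskip.2cm\noindent
{\bf Part 3: the case $2<p\le\infty$.} It is enough to show that
\begin{equation}\label{dual}
|(\eta_0,Z)|\le C\,R\,\|Z\|_q,\qquad\mbox{for every }Z\in\ZZ.
\end{equation}
Indeed, the Hahn-Banach theorem then provides $\eta$ with $\|\eta\|_p\le C\,R$ and $(\eta,\delta S)=(\eta_0,\delta S)=(\omega,S)$ for all $S\in X^k$. In particular, $d\eta=\omega$.

Let $S$ be the filling of $Z$ given by Proposition \ref{prop:filling}. We split the integral $(\eta_0,Z)=(\omega,S)$ according to the size of $|\omega|$. For every $\tau>0$, we get
\begin{equation}\label{split}
|(\eta_0,Z)|\le900\,R\,\Big(\tau\,\|Z\|_1+2\,\|Z\|_2\,\|\omega\|_{L^2(\{|\omega|>\tau\})}\Big).
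\end{equation}
If $p=\infty$, the choice $\tau=1$ proves \eqref{dual} with $C=900$.

Let now $2<p<\infty$, so that $1<q<2$, and let $\|Z\|_q=1$. We set
\[
\Theta=2^{1/\min\{q-1,\,2-q\}},\qquad t_n=\Theta^n,\qquad\tau_n=2\,t_n^{q-1},\qquad n\in\mathbb Z.
\]
Both $\Theta^{q-1}$ and $\Theta^{2-q}$ are at least $2$. For every $a>0$, summing two geometric series gives $\sum_nt_n^{q-2}\min\{a^2,t_n\,a\}\le4\,a^q$. With $J$ as in Lemma \ref{lm:CZ}, we thus have
\begin{equation}\label{sum1}
\sum_{n\in\mathbb Z}t_n^{q-2}\,J(t_n)\le4.
\end{equation}
Moreover, since $(q-1)\,(p-2)=2-q$, we have
\[
t_{n+1}^{2-q}=2^{\max\{1,\,p-2\}}\,t_n^{2-q}\le2\,\tau_n^{p-2}.
\]
So the sum of $t_{n+1}^{2-q}$ over all $n$ with $\tau_n<a$ is at most $4\,a^{p-2}$. It follows that
\begin{equation}\label{sum2}
\sum_{n\in\mathbb Z}t_{n+1}^{2-q}\int_{\{|\omega|>\tau_n\}}|\omega|^2\,dx\le4.
\end{equation}

Let $G_n$ be the cycle given by Lemma \ref{lm:CZ} at level $t_n$, and let $Z_n=G_{n+1}-G_n$. Since $J(t)$ is nondecreasing and $J(t)/t$ is nonincreasing, we have
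\[
\|Z_n\|_1\le18\,\frac{J(t_n)}{t_n},\qquad\|Z_n\|_2\le2\,\sqrt{5\,J(t_{n+1})}.
\]
From $J(t)\le\min\{\|Z\|_2^2,t\,\|Z\|_1\}$ we see that, in $L^1$, the cycles $G_n$ tend to $0$ as $n\to-\infty$ and to $Z$ as $n\to+\infty$. As $\eta_0$ is bounded, we get $(\eta_0,Z)=\sum_n(\eta_0,Z_n)$.

We now apply \eqref{split} to $Z_n$, with $\tau=\tau_n$. By the Cauchy-Schwarz inequality, \eqref{sum1} and \eqref{sum2}, we obtain
\[
\begin{split}
\frac{|(\eta_0,Z)|}{900\,R}&\le36\sum_{n}t_n^{q-2}\,J(t_n)+4\sqrt5\,\sum_n\sqrt{J(t_{n+1})}\,\|\omega\|_{L^2(\{|\omega|>\tau_n\})}\\
&\le144+16\sqrt5<180.
\end{split}
\]
This is \eqref{dual} with $C=162000$. The proof of \eqref{main} is complete.

\vskip.2cm\noindent
{\bf Part 4: the boxes $\Omega_L$.} Every $k$-dimensional subspace contains a unit vector orthogonal to $e_1,\dots,e_{k-1}$. Hence
\[
R_k(\Omega_L)\le\sqrt{1+(N-k)/L^2}.
\]
Let $f\in C^\infty_0((-L,L)^{k-1}\times(-1,1))$ be nonzero, and regard it as a function on $\Omega_L$. We set
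\[
S=f\,e_1\wedge\dots\wedge e_k,\qquad\omega=|f|^{q-1}\,\mathrm{sign}(f)\,e_1\wedge\dots\wedge e_k.
\]
Then $\omega$ is closed, $\|\omega\|_p=\|f\|_q^{q-1}$ and $|\delta S|=|\nabla f|$. Let $\eta\in L^p$ be a primitive of $\omega$. If $\chi$ is a cut-off function depending on the last $N-k$ variables, we have $\delta(\chi\,S)=\chi\,\delta S$. Testing $d\eta=\omega$ with $\chi\,S$ and letting $\chi$ increase to $1$, we get
\[
\|f\|_q^q=(\eta,\delta S)\le\|\eta\|_p\,\|\nabla f\|_q.
\]
Thus $\PP_{k,p}(\Omega_L)\ge\|f\|_q/\|\nabla f\|_q$.

We choose $f=\psi(x_1/L,\dots,x_{k-1}/L)\,\phi(x_k)$, with fixed nonzero test functions $\psi$ and $\phi$. As $L\to+\infty$, the last ratio tends to $\|\phi\|_{L^q((-1,1))}/\|\phi'\|_{L^q((-1,1))}$. The supremum of this quantity over $\phi$ is $2/\pi_q=2/\pi_p$. Finally, by approximating $1-|t|$ we see that $2/\pi_q\ge(q+1)^{-1/q}\ge1/2$.
\end{proof}

\section{Further estimates}\label{sec:6}

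\begin{remark}[Other inner radii]
Let $\Pi$ be as in Theorem \ref{teo:iso} and $1\le j\le k$. The field $(j/k)\,\Pi$ has trace $j$ and satisfies \eqref{variation} with constant $j\,h/k$. Hence Theorem \ref{teo:iso} still holds with $R_k$ replaced by
\[
\min_{1\le j\le k}\frac jk\,R_j.
\]
This quantity is nonincreasing in $k$ and monotone under inclusion. The proofs above then show that the same replacement can be made in \eqref{main}.
\end{remark}

\begin{remark}[Reverse bound]
Let $\Omega$ contain a closed $k$-dimensional ball $B$ of radius $r$, and let $\omega$ be the constant unit $k$-form which orients $B$. Given a bounded primitive $\eta$ of $\omega$, we apply Stokes' theorem on $B$ to a mollification of $\eta$. This gives $\|\eta\|_\infty\ge r/k$. Therefore
\[
\frac{R_k(\Omega)}{k}\le\PP_{k,\infty}(\Omega)\le900\,R_k(\Omega).
\]
In each fixed degree, $\PP_{k,\infty}$ and $R_k$ are thus equivalent on convex sets, uniformly in the dimension.
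\end{remark}

Our argument does not identify the best constant, and it does not decide whether the factor $p/(p-1)$ can be removed. The known cases \eqref{ends} and the boxes $\Omega_L$ suggest the following question.

\begin{open}
Let $1<k<N$ and $1\le p\le\infty$. Is it true that
\[
\PP_{k,p}(\Omega)\le\frac{2}{\pi_p}\,R_k(\Omega),\qquad\mbox{for every open convex set }\Omega\subset\R^N\,?
\]
\end{open}

\begin{thebibliography}{99}

\bibitem{BC} A. Boulanger, G. Courtois, A Cheeger-like inequality for coexact $1$-forms, Duke Math. J., {\bf 171} (2022).

\bibitem{Bo} J. Bourgain, Some consequences of Pisier's approach to interpolation, Israel J. Math., {\bf 77} (1992), 165--185.

\bibitem{Br} L. Brasco, On principal frequencies and inradius in convex sets, arXiv:1808.09684.

\bibitem{CLV} T. Chaumont-Frelet, M. W. Licht, M. Vohral\'ik, Computable Poincar\'e-Friedrichs constants for the $L^p$ de Rham complex over convex domains and domains with shellable triangulations, arXiv:2508.06741.

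\bibitem{FNT} V. Ferone, C. Nitsch, C. Trombetti, A remark on optimal weighted Poincar\'e inequalities for convex domains, Rend. Lincei Mat. Appl., {\bf 23} (2012), 467--475.

\bibitem{GS} P. Guerini, A. Savo, Eigenvalue and gap estimates for the Laplacian acting on $p$-forms, Trans. Amer. Math. Soc., {\bf 356} (2004), 319--344.

\bibitem{He} J. Hersch, Sur la fr\'equence fondamentale d'une membrane vibrante: \'evaluations par d\'efaut et principe de maximum, Z. Angew. Math. Phys., {\bf 11} (1960), 387--413.

\bibitem{IL} T. Iwaniec, A. Lutoborski, Integral estimates for null Lagrangians, Arch. Rational Mech. Anal., {\bf 125} (1993), 25--79.

\bibitem{Kl} B. Klartag, Needle decompositions in Riemannian geometry, Mem. Amer. Math. Soc., {\bf 249} (2017).

\bibitem{Mi} M. Mitrea, Dirichlet integrals and Gaffney-Friedrichs inequalities in convex domains, Forum Math., {\bf 13} (2001), 531--567.

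\bibitem{OSS} Y. Ouyang, D. Spector, C. B. Stockdale, A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform, preprint (2026).

\bibitem{Pa} D. Pauly, On the Maxwell inequalities for bounded and convex domains, arXiv:1311.2185.

\bibitem{PW} L. E. Payne, H. F. Weinberger, An optimal Poincar\'e inequality for convex domains, Arch. Rational Mech. Anal., {\bf 5} (1960), 286--292.

\bibitem{Pe} G. Ya. Perel'man, On the $k$-radii of a convex body, Siberian Math. J., {\bf 28} (1987), 665--666.

\bibitem{Pr} M. H. Protter, A lower bound for the fundamental frequency of a convex region, Proc. Amer. Math. Soc., {\bf 81} (1981), 65--70.

\bibitem{Sa} A. Savo, Hodge-Laplace eigenvalues of convex bodies, Trans. Amer. Math. Soc., {\bf 363} (2011), 1789--1804.

\bibitem{Sc} G. Schwarz, {\it Hodge decomposition -- a method for solving boundary value problems}, Lecture Notes in Math. {\bf 1607}, Springer, 1995.

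\bibitem{Va} D. Valtorta, Sharp estimate on the first eigenvalue of the $p$-Laplacian, Nonlinear Anal., {\bf 75} (2012), 4974--4994.

\bibitem{Wh} B. White, Which ambient spaces admit isoperimetric inequalities for submanifolds?, J. Differential Geom., {\bf 83} (2009), 213--228.

\end{thebibliography}

\end{document}
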